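\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\VI}{V^{\pi}_{\mathcal I}}

\title{\bf Off-Policy Evaluation When Observation Times Depend on a Hidden Jump Process: Exponentially Small Bias and a Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-integrated reward of a dynamic policy is usually recovered from irregular visits by inverse intensity weighting, which fails when visits are prompted by changes in health that are not yet on record. This paper evaluates it without modeling that dependence. Health is a hidden Markov jump process on an arbitrary space, with jump rate at most $q$. Visits may depend on its entire past, but they neither foresee its jumps nor affect it except through treatment. The visit intensity given the recorded history is at least $\kappa$, rewards are bounded and measured without bias, and treatments are sequentially randomized with known probabilities under a positivity condition. We construct recursive weights whose bias is at most $e^{-\kappa/(2q)}$, up to a polynomial factor, whereas inverse intensity weighting can have bias of order $q/\kappa$. Exponential order is the best possible: observationally equivalent models can differ in value by $e^{-(1+o(1))\kappa/q}$. With $n$ subjects and bounded cumulative treatment weights, root-$n$ estimation has a sharp threshold at $\kappa=q\log n$. At any constant factor above it, our estimator is asymptotically equivalent to one that monitors every subject continuously and without noise. At any constant factor below it, every estimator is polynomially slower in the worst case.
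\end{abstract}

\section{Introduction}

A dynamic policy assigns a treatment at each visit on the basis of what has been recorded so far. Off-policy evaluation (OPE) asks how well such a policy would perform, using data collected under a different one. Most statistical methods for long horizons take the visits to be evenly spaced \citep{Luckett,Shi}. In health records they are irregular and related to the outcome. \citet{Chen} observed that a sum of rewards over visits then depends on how many visits a policy generates, and they proposed to integrate the reward over time instead. They estimate this integrated value by weighting each observed reward by the inverse of a Cox-type visit intensity, in the tradition of \citet{Lin}.

Such weighting corrects for the recorded determinants of a visit. It does not correct for a patient who returns today because her condition worsened yesterday. Existing remedies describe this dependence explicitly. \citet{Duffie} work with parametric Markov models sampled at a state-dependent rate, and \citet{Lange} and \citet{Cook} model disease and visits jointly. \citet{Smith} posit a tilt between the outcomes of those who attend and those who do not, and vary it in a sensitivity analysis. In discrete time, \citet{Wei} and \citet{Diaz} handle nonignorable missingness through structural restrictions on its mechanism. These works leave a basic question open: how much do the data say about the integrated value when neither the disease nor its effect on the visits is modeled in detail?

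This paper answers the question under one structural assumption. Health is a hidden Markov process that jumps at rate at most $q$, and visits neither foresee its jumps nor affect it except through treatment. Its state space and transition law are arbitrary, and the recorded data need not be Markov. The visit intensity given the record is at least $\kappa$, which is the usual positivity condition of inverse intensity weighting. Rewards are bounded and measured without bias. Treatments are sequentially randomized with known probabilities that cover the target policy and always allow the current treatment to continue.

Our first contribution is a set of weights that removes the effect of outcome-dependent visits to all orders in $q/\kappa$. The weights come from a linear recursion in the visit times and treatment probabilities, so no intensity, transition law or value function is estimated. Their bias is at most $e^{-\kappa/(2q)}$ times a polynomial. By comparison, inverse intensity weighting has bias of order $q/\kappa$ in a two-state example. Our second contribution is to show that some exponentially small error is unavoidable: two models can generate the same data and differ in value by $e^{-(1+o(1))\kappa/q}$. Our main result locates the visit rate needed for root-$n$ estimation. When the cumulative treatment weights are bounded, that rate is $q\log n$, with the constant exact. Above it, the estimator behaves as if every subject had been monitored continuously. Below it, no estimator comes within a small power of $n$ of the root-$n$ rate in the worst case.

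The construction borrows from several fields. The absence of foresight is the lack-of-anticipation condition of \citet{Wolff}. Feeding past errors back to gain accuracy of high or exponential order is the principle of sigma-delta quantization \citep{DD,Gunturk}, and \citet{Boufounos} compensate for erased samples by causal projections. Our stability condition is analogous to the mean-square limits for control over noisy channels \citep{Elia,Braslavsky}. The quantization and erasure results concern a fixed signal, whereas here the signal has random jumps and the sampling times react to them. To our knowledge, neither the exponential bias bound nor the threshold was known in this setting.

Section \ref{sec:model} gives the framework. Section \ref{sec:upper} presents the estimator and its properties, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

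\section{Decision processes with observation times driven by a hidden state}\label{sec:model}

\subsection{Notations and value functions}

A subject is seen at times $0=T_0<T_1<\cdots$, and $N(t)$ counts the visits in $(0,t]$. At $T_k$ we record covariates $\bm S_k$ and, for $k\ge1$, a reward $R_k\in[-1,1]$. A treatment $A_k$ is then chosen from a finite set, and $A(t)=A_k$ for $T_k\le t<T_{k+1}$. Let $\mathcal O_t$ be the $\sigma$-field generated by this record up to time $t$.

The subject's health is an unobserved process $U(t)$ with values in a measurable space $\mathbb U$. Its paths are right-continuous step functions with finitely many jumps on bounded intervals. The mean reward in state $u$ under treatment $a$ is $r_a(u)\in[-1,1]$. Let $\mathcal F_t\supset\mathcal O_t$ be a right-continuous filtration to which $U$ is adapted. It represents everything that has happened by time $t$, whether recorded or not.

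The behavior policy and the target policy give treatment $a$ at visit $k$ with probabilities $b_k(a)$ and $\pi_k(a)$. Both are known functions of the record available just before $A_k$ is chosen. Fix a discount factor $\gamma=e^{-\beta}\in(0,1)$, and put
\[
\Pi(t)=\prod_{k\ge0:\,T_k\le t}\frac{\pi_k(A_k)}{b_k(A_k)},\qquad I(t)=\gamma^t\,\Pi(t).
\]
Under the assumptions below, replacing $b$ by $\pi$ while keeping all other mechanisms fixed multiplies the law on $\mathcal F_t$ by $\Pi(t)$. The value based on integrated reward is therefore
\[
\VI=E^{\pi}\int_0^\infty\gamma^t r_{A(t)}\{U(t)\}\dd t=E(Y^*),\qquad
Y^*=\int_0^\infty I(t)\,r_{A(t)}\{U(t)\}\dd t .
\]
We observe the records of $n$ independent subjects. If their mean rewards could be monitored continuously, we could compute the importance sampling estimator $\widehat V^*=n^{-1}\sum_iY_i^*$ \citep{Precup}. This infeasible estimator is our benchmark.

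\subsection{Assumptions}

For $k\ge1$, let $h_k=b_k(A_{k-1})$ be the probability of continuing the current treatment, and let $\mathcal G_k=\mathcal F_{T_k-}\vee\sigma\{U(T_k)\}$.

\begin{itemize}
\item[(A1)] (Hidden jump process) There are Markov kernels $P_a$ on $\mathbb U$ such that, with $L_a=q(P_a-1)$,
\[
M^f(t)=f\{U(t)\}-f\{U(0)\}-\int_0^t(L_{A(s)}f)\{U(s)\}\dd s
\]
is an $\mathcal F_t$-martingale for every bounded measurable $f$.

\item[(A2)] (Visit rate) $N(t)-\kappa t$ is an $\mathcal O_t$-submartingale, where $\kappa>0$.

\item[(A3)] (Unbiased measurement and randomized treatment) For $k\ge1$,
\[
E(R_k\mid\mathcal G_k)=r_{A_{k-1}}\{U(T_k)\},\qquad P(A_k=a\mid\mathcal G_k,\bm S_k,R_k)=b_k(a).
\]
Given all other baseline variables, $A_0$ has law $b_0$.

\item[(A4)] (Positivity and integrability) For some finite $C_0$, $\pi_k(a)\le C_0b_k(a)$ and $h_k\ge1/C_0$ for all $k$ and $a$. Moreover, $E\,z^{N(t)}<\infty$ for all $z,t>0$.
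\end{itemize}

Because (A1) is stated in the full filtration, the visits carry no information about the future of $U$ beyond its present state and the treatments. Assumption (A2) holds when the visit intensity given the record is at least $\kappa$, and it allows additional visits at scheduled times. It involves only the observed law. We use it in the form
\begin{equation}\label{floor}
E\sum_{k\ge1}H(T_k)\ \ge\ \kappa\,E\int_0^\infty H(t)\dd t\qquad\text{for all $\mathcal O_t$-predictable }H\ge0 .
\end{equation}
The constants in (A4) do not enter any of our bounds.

For variances we also need quantitative overlap. Let $\Gamma(t)=\prod_{k\ge1:\,T_k\le t}h_k^{-1}$.
\begin{itemize}
\item[(A5)] (Overlap) For some $K\ge1$ and $0\le\zeta<\beta$, $\Gamma(t)\le Ke^{\zeta t}$ and $E\,\Pi(t)^2\le Ke^{\zeta t}$ for all $t$.
\end{itemize}

{\it Remark 1.} Suppose that treatment is randomized at no more than $J$ visits, selected from the record in any way, and that both policies continue it at all other visits. If each option has probability at least $p$, then (A5) holds with $K=p^{-J}$ and $\zeta=0$. A positive $\zeta$ allows decisions to recur forever at a bounded calendar frequency. Randomization at every visit typically violates (A5) when $\kappa$ is large, but it is allowed in Theorems \ref{thm:bias} and \ref{thm:width}.

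\subsection{Example schemes}

{\bf Scheme 1.} Let the visits be the union of a Poisson stream of rate $\kappa$ and any other visits that respect (A1) and (A4), with no label to tell them apart. The other visits may follow the onset of symptoms immediately, depend on a frailty or on calendar time, or be triggered by earlier visits. The observation process is then neither Markov nor time-homogeneous, the two extensions raised in the discussion of \citet{Chen}. The state $U$ may contain a random effect and the sequence of all earlier health states. Our model does not contain that of \citet{Chen}, since (A1) restricts the evolution between visits.

\medskip\noindent{\bf Scheme 2.} Let there be one treatment, and let $U$ be a stationary chain on $\{0,1\}$ that flips at rate $q$. Visits occur at rate $\kappa$ in state $0$ and $2\kappa$ in state $1$, and $S_k=R_k=U(T_k)$. The recorded states and gap times are Markov, and the true value is $1/(2\beta)$.

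Following \citet{Chen}, divide each reward by the intensity of its gap time given the two adjacent recorded states, and suppose that this intensity is known exactly. The discounted weighted sum has mean $E\int_0^\infty\gamma^tR_{N(t)+1}\dd t$. From states $0$ and $1$, the next visit finds state $1$ with probabilities $2q/(2\kappa+3q)$ and $2(\kappa+q)/(2\kappa+3q)$. The bias is therefore
\begin{equation}\label{iiw}
\frac{q}{2\beta(2\kappa+3q)} .
\end{equation}
Their condition that the reward between visits be determined by the recorded variables fails here. The bias \eqref{iiw} is negligible at the root-$n$ scale only if $\kappa/q\gg n^{1/2}$.

\section{Policy evaluation based on recursive weights}\label{sec:upper}

\subsection{Utilizing a balance equation}

Choose an integer $m\ge1$ and a number $\theta>0$ with $m\theta\le\kappa$. For each subject we maintain a vector $\bm c(t)=\{c_0(t),\ldots,c_{m-1}(t)\}$, starting from $\bm c(0)=\bm0$. Write $\bar c$ for the average of its coordinates and $|\bm c|$ for its Euclidean norm. Between visits,
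\begin{equation}\label{flow}
\frac{\mathrm d}{\mathrm dt}c_j(t)=I(t)+\theta\sum_{i<j}c_i(t),\qquad 0\le j<m .
\end{equation}
At visit $k\ge1$, the average is removed and becomes the weight of that visit:
\begin{equation}\label{jump}
w_k=\bar c(T_k-),\qquad \bm c_k^\circ=\bm c(T_k-)-w_k\bm1,\qquad \bm c(T_k)=D_k\bm c_k^\circ ,
\end{equation}
where $D_k=1(A_k=A_{k-1})/h_k$. The proposed estimator is
\[
\widehat V=\frac1n\sum_{i=1}^nY_i,\qquad Y=\sum_{k\ge1}w_kR_k .
\]
The triangular system \eqref{flow} can be solved in closed form. The weights may be negative, and they do not involve $q$. For $m=1$, $w_k$ is the integral of $I$ over the preceding gap, and the bias in Scheme 2 is again \eqref{iiw}.

The next lemma explains the recursion. Let $\|\cdot\|_\infty$ denote the supremum norm and the associated operator norm, and define
\[
B_a=-L_a(\theta-L_a)^{-1},\qquad g_{a,j}=B_a^j(1-B_a)r_a,\qquad \rho_a=B_a^mr_a .
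\]

\begin{lemma}\label{lem:balance}
Under (A1), for $0\le j<m$,
\begin{equation}\label{balance}
\sum_{i<m}g_{a,i}=r_a-\rho_a,\qquad L_ag_{a,j}=-\theta\Big(\sum_{j<i<m}g_{a,i}+\rho_a\Big).
\end{equation}
For all $j\ge1$, $\|B_a^j\|_\infty\le2\{j(1+q/\theta)\}^{1/2}\{1+\theta/(2q)\}^{-j}$.
\end{lemma}

Think of $\sum_jc_j(t)g_{a,j}\{U(t)\}$ as reward that has accrued but has not yet been counted. Up to the small residual $\rho_a$, \eqref{flow} increases this balance at the expected rate $I(t)r_a$, and \eqref{jump} reduces it by $w_kr_a$. A subject who changes treatment passes the balance, through $D_k$, to those who continue. The functions $g_{a,j}$ are used only in the analysis.

The balance must also remain stable. Removing the average is an orthogonal projection, so this step can only shorten $\bm c$, whatever prompted the visit. This leads to the following bound.

\begin{lemma}\label{lem:stable}
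Under (A2)--(A4), if $m\theta\le\kappa$, then
\[
E|\bm c(t)|\le m^{1/2}\int_0^t\gamma^se^{-\theta(t-s)/2}\dd s .
\]
Moreover, $\sum_k|w_k|\le G$, where $G=\int_0^\infty\{I(t)+\theta m^{1/2}|\bm c(t)|\}\dd t$ satisfies $E(G)\le3m/\beta$.
\end{lemma}

\subsection{Bias and asymptotic properties}

\begin{theorem}\label{thm:bias}
Assume (A1)--(A4) and $m\theta\le\kappa$. Then $Y=Y^*+\mathcal M+\mathcal B$, where $E(\mathcal M)=0$ and
\begin{equation}\label{bias}
|E(\widehat V)-\VI|\le E|\mathcal B|\le\frac{12}{\beta}\,m^{3/2}\Big(1+\frac q\theta\Big)^{1/2}\Big(1+\frac{\theta}{2q}\Big)^{-m}.
\end{equation}
The last factor is at most $\exp\{-m\theta/(2q+\theta/2)\}$.
\end{theorem}

With $m$ fixed and $\theta=\kappa/m$, the bias is $O\{(q/\kappa)^m\}$. Letting $m$ grow with $\kappa$ makes it exponentially small. Since $\widehat V$ does not depend on $q$, \eqref{bias} gives a sensitivity analysis whose only parameter is the speed at which health can change.

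\begin{theorem}\label{thm:oracle}
Assume (A1)--(A5). Fix $\theta>2\zeta$ and $\delta\in(0,1)$, and suppose that $m=\lfloor(1-\delta)\kappa/\theta\rfloor\ge1$.
\begin{itemize}
\item[(i)] For a constant $C$ depending only on $(q,\beta,K,\zeta,\theta,\delta)$,
\[
E|\widehat V-\widehat V^*|\le C\Big[\kappa^{-1/4}n^{-1/2}+\kappa^{3/2}\exp\Big\{-\frac{(1-\delta)\kappa}{2q+\theta/2}\Big\}\Big],
\]
and $E|\widehat V^*-\VI|\le Cn^{-1/2}$.
\item[(ii)] Let the model and $\kappa$ vary with $n$, with $(q,\beta,K,\zeta)$ fixed and $\liminf\kappa/\log n>q+\zeta/2$. Choose $\theta$ and $\delta$ so that $(1-\delta)\liminf\kappa/\log n>q+\theta/4$. Then
\[
n^{1/2}E|\widehat V-\widehat V^*|\to0 .
\]
If also $(Y^*)^2$ is uniformly integrable and $\mathrm{var}(Y^*)$ is bounded away from zero, then $n^{1/2}\widehat\sigma^{-1}(\widehat V-\VI)\stackrel{d}{\to}N(0,1)$, where $\widehat\sigma^2=n^{-1}\sum_i(Y_i-\widehat V)^2$.
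\end{itemize}
\end{theorem}

{\it Remark 2.} Infinite follow-up is not needed in Theorem \ref{thm:oracle}. The proof of Lemma \ref{lem:stable} gives $E\sum_{T_k>t}|w_k|\le Cm(1+t)e^{-t\min(\beta,\theta/2)}$. Ending follow-up at a sufficiently large multiple of $\log(n\kappa)$ therefore changes $Y$ by $o(n^{-1/2})$ in mean absolute value.

\section{Limits of policy evaluation}\label{sec:lower}

Fix $q$ and $\beta$. Let $\mathcal W(\kappa)$ be the supremum of the difference in $\VI$ between two models that satisfy (A1)--(A4), share $b$ and $\pi$, and give the record the same law. This is the worst-case uncertainty that remains with infinitely many subjects.

\begin{theorem}\label{thm:width}
For every $\kappa>0$, $\mathcal W(\kappa)>0$. As $\kappa\to\infty$,
\[
e^{-\{1+o(1)\}\kappa/q}\ \le\ \mathcal W(\kappa)\ \le\ C\beta^{-1}(\kappa/q)^{7/2}e^{-\kappa/(2q)} .
\]
The upper bound holds for all $\kappa\ge q$ with an absolute constant $C$.
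\end{theorem}

Next, let $\mathcal R_n(\kappa)=\inf_{\widetilde V}\sup E|\widetilde V-\VI|$. The supremum is over all models and policies that satisfy (A1)--(A5) with $\zeta=0$ and a fixed $K$. The infimum is over all estimators, which may use $n$ records of infinite length and may know $b$, $\pi$, $q$ and $\kappa$.

\begin{theorem}\label{thm:threshold}
Let $\kappa=\tau q\log n$ for a fixed $\tau>0$.
\begin{itemize}
\item[(i)] If $\tau>1$, then $\mathcal R_n(\kappa)=O(n^{-1/2})$.
\item[(ii)] If $\tau<1$, then $n^{-\psi(\tau)-o(1)}\le\mathcal R_n(\kappa)\le n^{-\tau/2+o(1)}$, where
\[
\psi(\tau)=\begin{cases}\tau,&0<\tau\le1/3,\\[2pt] \dfrac12-\dfrac{(1-\tau)^2}{8\tau},&1/3<\tau<1.\end{cases}
\]
In particular, $\psi(\tau)<1/2$ for every $\tau<1$.
\end{itemize}
\end{theorem}

Since $q$ bounds the frequency of changes in health, root-$n$ estimation requires $\log n$ visits per change, and that number suffices up to a factor arbitrarily close to one.

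{\it Remark 3.} Both lower bounds use one treatment and binary rewards, and the visit times form an exact Poisson process of rate $\kappa$. For any fixed $\Lambda>1$, they continue to hold if the visit intensity given the full hidden history must lie in $[\kappa/\Lambda,\kappa\Lambda]$. A fixed bound on the strength of the hidden selection, however tight, therefore does not move the threshold.

\section{Discussion}\label{sec:disc}

When health is a jump process of bounded rate that visits cannot foresee, outcome-dependent visits leave only exponentially little uncertainty about the integrated value. Several questions remain. The exponents in Theorem \ref{thm:width} differ by a factor of two, and we have not determined the exact minimax rate for $\tau\le1$. When $\zeta>0$, our results place the threshold only between $q\log n$ and $(q+\zeta/2)\log n$. The polynomial factor in \eqref{bias} has not been optimized, and we have not studied finite-sample performance numerically. Estimated treatment probabilities, hidden diffusions and visits with a direct therapeutic effect lie outside our results.

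\newpage
\appendix
\noindent{\bf\large Supplementary Material}

\section{Proofs for lemmas and theorems}

By (A4), on each interval $[0,t]$ the processes $\Pi$, $\Gamma$ and $\bm c$ are bounded by $C_tz^{N(t)}$ for some constants $C_t$ and $z$. All expectations over bounded intervals below are therefore finite, and the stochastic integrals are square-integrable martingales. Put $\mathcal G_k'=\mathcal G_k\vee\sigma(\bm S_k,R_k)$. The variables $T_k$, $w_k$ and $\bm c_k^\circ$ are $\mathcal G_k$-measurable, and (A3) gives
\begin{equation}\label{D}
E(D_k\mid\mathcal G_k')=1,\qquad E(D_k^2\mid\mathcal G_k')=h_k^{-1}.
\end{equation}
Sums over visits run over $k\ge1$.

\subsection{Proofs of Lemmas 1--2}

{\bf Proof of Lemma \ref{lem:balance}.} We drop the subscript $a$. The first identity in \eqref{balance} is a telescoping sum. Since $1-B=\theta(\theta-L)^{-1}$, we have $L(1-B)=-\theta B$. Hence $Lg_j=-\theta B^{j+1}r$, and telescoping gives the second identity.

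Put $\alpha=q/(q+\theta)$. Then $B=\varphi(P)$, where $\varphi(z)=\alpha(1-z)/(1-\alpha z)$. For $|z|=1$,
\begin{equation}\label{circle}
|1-\alpha z|^2=(1-\alpha)^2+\alpha|1-z|^2 .
\end{equation}
Since $|1-z|\le2$, the right side is at least $(1+\alpha)^2|1-z|^2/4$. On the unit circle we thus have
\[
|\varphi|\le\varrho:=\frac{2\alpha}{1+\alpha}=\Big(1+\frac\theta{2q}\Big)^{-1},\qquad |\varphi'|\le\frac{\alpha}{1-\alpha}=\frac q\theta .
\]
Let $d_l$ be the Taylor coefficients of $\varphi^j$, and let $x=j(q/\theta+1/2)$. Parseval's identity gives $\sum_ld_l^2\le\varrho^{2j}$ and $\sum_ll^2d_l^2\le x^2\varrho^{2j}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_l|d_l|\Big)^2\le2\varrho^{2j}\sum_{l\ge0}\frac1{1+l^2/x^2}\le(2+\pi x)\varrho^{2j}\le4j(1+q/\theta)\varrho^{2j}.
\]
The norm bound follows because $\|P^l\|_\infty=1$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma \ref{lem:stable}.} Since $2\sum_{i<j}c_ic_j=m^2\bar c^2-|\bm c|^2$, equations \eqref{flow} and \eqref{jump} give
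\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm dt}|\bm c|^2=m(m\theta\bar c^2+2I\bar c)-\theta|\bm c|^2,\qquad |\bm c_k^\circ|^2=|\bm c(T_k-)|^2-mw_k^2 .
\end{equation}
For $t\ge s$, let $\bm v_s(t)$ start from $\bm v_s(s)=\bm1$, follow \eqref{flow} with $I=0$, and have its average removed at each visit. Put $D(s,t)=\prod_{s<T_k\le t}D_k$. By linearity,
\[
\bm c(t)=\int_0^tI(s)D(s,t)\bm v_s(t)\dd s .
\]
Fix $s$, and for $t>s$ define
\[
F(t)=e^{\theta(t-s)}I(s)D(s,t)|\bm v_s(t)|^2,\qquad H(t)=e^{\theta(t-s)}I(s)D(s,t-)\bar v_s(t-)^2 .
\]
By \eqref{energy}, $F$ increases at rate $m^2\theta H(t)$ between visits, and removing the average lowers it by $mH(T_k)$. By \eqref{D}, multiplication by $D_k$ leaves its expectation unchanged. Since $m\theta\le\kappa$, \eqref{floor} yields $EF(t)\le mE\,I(s)=m\gamma^s$. We also have $E\{I(s)D(s,t)\}=\gamma^s$. The Cauchy--Schwarz inequality gives
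\[
E\{I(s)D(s,t)|\bm v_s(t)|\}\le m^{1/2}\gamma^se^{-\theta(t-s)/2},
\]
which proves the first claim. Integrating over $t$ gives $E(G)\le(1+2m)/\beta$.

Finally, $\bar c$ vanishes at time zero and after each visit, and $|\mathrm d\bar c/\mathrm dt|\le I+\theta m^{1/2}|\bm c|$ between visits. Hence $\sum_k|w_k|\le G$. \hfill$\blacksquare$

\subsection{Proofs of Theorems 1--4}

{\bf Proof of Theorem \ref{thm:bias}.} Write $\bm g_a=(g_{a,0},\ldots,g_{a,m-1})$ and $J(t)=\bm c(t)\cdot\bm g_{A(t)}\{U(t)\}$. Consider the interval $(T_{k-1},T_k]$, and let $a=A_{k-1}$. By \eqref{flow} and \eqref{balance}, the double sums cancel in the drift of $J$:
\[
\frac{\mathrm d\bm c}{\mathrm dt}\cdot\bm g_a+\bm c\cdot L_a\bm g_a=I(r_a-\rho_a)-m\theta\bar c\,\rho_a .
\]
If $U$ jumps at $T_k$, we account for that jump first, through $M^{g_{a,j}}$. Since $D_k=0$ unless $A_k=a$, the update \eqref{jump} then changes $J$ by
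\[
-w_k(r_a-\rho_a)\{U(T_k)\}+(D_k-1)\,\bm c_k^\circ\cdot\bm g_a\{U(T_k)\}.
\]
Integrating by parts on each interval and summing, we obtain
\begin{equation}\label{decomp}
\sum_{T_k\le t}w_kR_k=\int_0^tI(s)r_{A(s)}\{U(s)\}\dd s+M_1(t)+M_2(t)+M_3(t)+\mathcal B(t)-J(t),
\end{equation}
where
\begin{align*}
M_1(t)&=\sum_{a,j}\int_0^t1\{A(s-)=a\}\,c_j(s-)\dd M^{g_{a,j}}(s),\\
M_2(t)&=\sum_{T_k\le t}(D_k-1)\,\bm c_k^\circ\cdot\bm g_{A_{k-1}}\{U(T_k)\},\\
M_3(t)&=\sum_{T_k\le t}w_k\big[R_k-r_{A_{k-1}}\{U(T_k)\}\big],\\
\mathcal B(t)&=\sum_{T_k\le t}w_k\rho_{A_{k-1}}\{U(T_k)\}-\int_0^t\{I(s)+m\theta\bar c(s)\}\rho_{A(s)}\{U(s)\}\dd s .
\end{align*}
The terms $M_1$, $M_2$ and $M_3$ have mean zero by (A1), \eqref{D} and (A3), respectively. Since $m|\bar c|\le m^{1/2}|\bm c|$, the total variation of $\mathcal B(\cdot)$ is at most $2G\max_a\|\rho_a\|_\infty$.

By Lemma \ref{lem:stable}, $E|J(t)|\to0$. The left side of \eqref{decomp}, the integral and $\mathcal B(t)$ converge in $L^1$ to $Y$, $Y^*$ and a limit $\mathcal B$. Hence $M_1+M_2+M_3$ converges in $L^1$ to a variable $\mathcal M$ with mean zero. Moreover, $E|\mathcal B|\le6m\beta^{-1}\max_a\|B_a^m\|_\infty$, and Lemma \ref{lem:balance} gives \eqref{bias}. The last claim follows from $\log(1+x)\ge2x/(2+x)$ for $x\ge0$. \hfill$\blacksquare$

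\medskip\noindent{\bf Proof of Theorem \ref{thm:oracle}.} Define
\[
\mathcal Q(\bm c)=\sum_{j=0}^{m-2}(m-1-j)(c_{j+1}-c_j)^2,\qquad \mathcal E(\bm c)=|\bm c|^2+\mathcal Q(\bm c).
\]

\begin{alemma}\label{lem:second}
Under the conditions of Theorem \ref{thm:oracle}, with $C$ depending only on $(q,\beta,K,\zeta,\theta,\delta)$:
\begin{itemize}
\item[(i)] $E\int_0^\infty\mathcal E\{\bm c(t)\}\dd t+E\sum_k(h_k^{-1}-1)\mathcal E(\bm c_k^\circ)+mE\sum_kw_k^2\le C$;
\item[(ii)] $\|\bm c\cdot\bm g_a\|_\infty^2\le Cm^{-1/2}\mathcal E(\bm c)$ for all $a$ and all $\bm c\in\mathbb R^m$.
\end{itemize}
\end{alemma}

Applying (A1) to products of functions shows that the predictable variation of $M_1$ has density $q\int\{f(u')-f(u)\}^2P_a(u,\mathrm du')$, evaluated at $u=U(t)$, $a=A(t)$ and $f=\bm c(t)\cdot\bm g_a$. This is at most $4q\|f\|_\infty^2$. The summands of $M_2$ are orthogonal, as are those of $M_3$. Thus, for every $t$,
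\begin{align*}
EM_1(t)^2&\le4qE\int_0^\infty\max_a\|\bm c(s)\cdot\bm g_a\|_\infty^2\dd s,\\
EM_2(t)^2&\le E\sum_k(h_k^{-1}-1)\max_a\|\bm c_k^\circ\cdot\bm g_a\|_\infty^2,\qquad EM_3(t)^2\le E\sum_kw_k^2 .
\end{align*}
Lemma \ref{lem:second} and Fatou's lemma give $E(\mathcal M^2)\le Cm^{-1/2}$. Since the subjects are independent,
\[
E|\widehat V-\widehat V^*|\le\{E(\mathcal M^2)/n\}^{1/2}+E|\mathcal B| .
\]
With Theorem \ref{thm:bias}, this proves the first bound in (i). The second follows from
\[
E(Y^*)^2\le\beta^{-1}\int_0^\infty\gamma^tE\,\Pi(t)^2\dd t\le\frac{K}{\beta(\beta-\zeta)} .
\]

Under the conditions of (ii), both terms of the first bound are $o(n^{-1/2})$. Uniform integrability gives the Lindeberg central limit theorem for $\widehat V^*$ and the consistency of the empirical standard deviation $\widehat\sigma^*$ of the $Y_i^*$. Finally,
\[
|\widehat\sigma-\widehat\sigma^*|\le\Big(n^{-1}\sum_i\mathcal M_i^2\Big)^{1/2}+n^{-1/2}\sum_i|\mathcal B_i|,
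\]
and the expectation of the right side tends to zero. Slutsky's theorem completes the proof. \hfill$\blacksquare$

\medskip
Both lower bounds rest on the following pair of models. From here on, $\theta$ and $\delta$ in lower-bound arguments are parameters of that pair and are unrelated to the tuning of $\widehat V$.

\begin{alemma}\label{lem:pair}
Fix $\theta\in(0,q)$, $\eta\in(0,1)$ and $\delta\in(0,1]$. There are constants $c,C>0$, not depending on $\kappa$, with the following property. Put
\[
\bar\sigma=c(1+\kappa)^{-3/2}\exp\Big\{-\frac{(1+\delta)\kappa}{2(q-\theta)}\Big\}.
\]
For each $\sigma\in(0,\bar\sigma)$ there are two single-treatment models satisfying (A1)--(A5), with $K=1$ and $\zeta=0$, whose values differ by at least $c\sigma/(1+\kappa)$. The laws $\mathbb P_0$ and $\mathbb P_1$ of their infinite records coincide if $\delta=1$. If $\delta<1$, then
\[
\chi^2(\mathbb P_1,\mathbb P_0)\le C(1+\kappa)\,\bar\sigma^2(\sigma/\bar\sigma)^{2/(1-\delta)} .
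\]
In both models the $\mathcal O_t$-intensity of visits equals $\kappa$, and the $\mathcal F_t$-intensity is within a factor $(1+\eta)/(1-\eta)$ of $\kappa$.
\end{alemma}

\noindent{\bf Proof of Theorem \ref{thm:width}.} The variable $Y$ is a function of the record, so $\mathcal W(\kappa)$ is at most twice the bound in \eqref{bias}. For $\kappa\ge q$, take $m=\lceil(\kappa/q)^2\rceil$ and $\theta=\kappa/m$. Then
\[
m\le2(\kappa/q)^2,\qquad \frac q\theta\le\frac{2\kappa}q,\qquad \frac{m\theta}{2q+\theta/2}\ge\frac{\kappa}{2q}-\frac18 .
\]
This proves the upper bound.

Lemma \ref{lem:pair} with $\delta=1$ and $\sigma=\bar\sigma/2$ shows that $\mathcal W(\kappa)>0$ and that $\liminf\kappa^{-1}\log\mathcal W(\kappa)\ge-1/(q-\theta)$. Letting $\theta\downarrow0$ gives the lower bound. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{thm:threshold}.} The upper bounds follow from Theorem \ref{thm:oracle}(i) with $\zeta=0$, by taking its tuning constants $\theta$ and $\delta$ sufficiently small.

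For the lower bound, choose $\delta\in(0,1)$ with $(1+\delta)\tau<1$. Then choose $\theta$ so small that $\tau'=(1+\delta)\tau q/(q-\theta)<1$. In Lemma \ref{lem:pair} we have $\bar\sigma^2=n^{-\tau'+o(1)}$. Set
\[
\sigma=\bar\sigma\{C(1+\kappa)n\bar\sigma^2\}^{-(1-\delta)/2}=n^{-1/2+\delta(1-\tau')/2+o(1)} .
\]
For large $n$, $\sigma<\bar\sigma$ and $\chi^2(\mathbb P_1,\mathbb P_0)\le1/n$. The $\chi^2$ divergence between the $n$-fold products is then at most $e-1$.

If two laws have $\chi^2$ divergence at most $x$, every test errs under one of them with probability at least $e^{-x}/4$ \citep[Theorem 2.2]{Tsybakov}. Hence $\mathcal R_n(\kappa)\ge c'\sigma/(1+\kappa)$ for a constant $c'>0$. Letting $\theta\downarrow0$ gives
\[
\liminf_{n\to\infty}\frac{\log\mathcal R_n(\kappa)}{\log n}\ge-\frac12+\frac{\delta\{1-(1+\delta)\tau\}}2 .
\]
Take $\delta=(1-\tau)/(2\tau)$ if $\tau>1/3$, and let $\delta\uparrow1$ otherwise. The right side becomes $-\psi(\tau)$. Since $\eta$ was arbitrary here and in the preceding proof, Remark 3 also follows. \hfill$\blacksquare$

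\subsection{Proofs of Lemmas A.1--A.2}

{\bf Proof of Lemma \ref{lem:second}.} (i) Let $\omega(t)=2Ke^{\zeta t}/\Gamma(t)-1$. By (A5), $1\le\omega(t)\le2Ke^{\zeta t}$. Between visits, $\mathrm d\omega/\mathrm dt=\zeta(\omega+1)\le2\zeta\omega$. At a visit, \eqref{D} gives
\begin{equation}\label{omega}
E\{\omega(T_k)D_k^2\mid\mathcal G_k'\}=\omega(T_k-)-(h_k^{-1}-1).
\end{equation}
Apply \eqref{energy} and \eqref{omega} to the nonnegative process $\omega|\bm c|^2$, which starts at zero. We obtain
\begin{align*}
(\theta-2\zeta)E\int_0^t\omega|\bm c|^2\dd s&+E\sum_{T_k\le t}\big\{(h_k^{-1}-1)|\bm c_k^\circ|^2+m\,\omega(T_k-)w_k^2\big\}\\
&\le mE\int_0^t\omega\,(m\theta\bar c^2+2I\bar c)\dd s .
\end{align*}
Since $m\theta\le(1-\delta)\kappa$,
\[
m\theta\bar c^2+2I\bar c\le(1-\delta/2)\kappa\bar c^2+\frac{2I^2}{\delta\kappa}.
\]
By \eqref{floor}, the first term contributes at most $(1-\delta/2)mE\sum_{T_k\le t}\omega(T_k-)w_k^2$, which we move to the left side. For the second term, $m/\kappa\le1/\theta$ and $E\int_0^\infty\omega I^2\dd s\le K^2/(\beta-\zeta)$. Letting $t\to\infty$ yields
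\begin{equation}\label{first}
E\int_0^\infty\omega|\bm c|^2\dd s+E\sum_k(h_k^{-1}-1)|\bm c_k^\circ|^2+mE\sum_kw_k^2\le C .
\end{equation}

Next, \eqref{flow} gives $\mathrm d(c_{j+1}-c_j)/\mathrm dt=\theta c_j$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}(c_{j+1}-c_j)^2=\theta\{c_{j+1}^2-c_j^2-(c_{j+1}-c_j)^2\},\qquad
\frac{\mathrm d\mathcal Q}{\mathrm dt}=\theta(|\bm c|^2-mc_0^2-\mathcal Q).
\]
Removing the average does not change $\mathcal Q$. Applying \eqref{omega} to $\omega\mathcal Q$ now gives
\[
(\theta-2\zeta)E\int_0^\infty\omega\mathcal Q\dd s+E\sum_k(h_k^{-1}-1)\mathcal Q(\bm c_k^\circ)\le\theta E\int_0^\infty\omega|\bm c|^2\dd s .
\]
Together with \eqref{first}, this proves (i).

(ii) Put $l=\lceil m/2\rceil$. Some coordinate $i<l$ has $c_i^2\le2|\bm c|^2/m$. Hence, for every $j<l$,
\[
c_j^2\le\frac{2|\bm c|^2}m+\sum_{i\le l-2}|c_{i+1}^2-c_i^2|\le\frac{2|\bm c|^2}m+2|\bm c|\Big(\frac{2\mathcal Q}m\Big)^{1/2}\le4m^{-1/2}\mathcal E(\bm c).
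\]
For $j\ge l$, use $|c_j|\le|\bm c|$. Lemma \ref{lem:balance} gives $\sum_j\|g_{a,j}\|_\infty\le C$ and $\sum_{j\ge l}\|g_{a,j}\|_\infty\le Cm^{-1/4}$. The triangle inequality completes the proof. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma \ref{lem:pair}.} The two models have the same hidden dynamics. The second has a slightly higher mean reward, and its visit intensity conceals the excess. The proof has five steps.

\medskip\noindent{\it Step 1. A space of mean trajectories.}
Put $m=\lceil(1+\delta)\kappa/\theta\rceil$. Let $\mathcal H$ consist of the functions $y(x)=e^{-\theta x}Q(x)$, where $Q$ is a polynomial of degree less than $m$, and give it the Hilbert norm $\|y\|^2=\int_0^\infty y(x)^2e^{\theta x}\dd x$. If $\mathsf L_j$ is the $j$th Laguerre polynomial, the functions $\theta^{1/2}e^{-\theta x}\mathsf L_j(\theta x)$, $j<m$, form an orthonormal basis. Each equals $\theta^{1/2}$ at zero, so evaluation at zero has norm $(m\theta)^{1/2}$.

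Let $y^\circ$ be the orthogonal projection of $y$ onto the functions in $\mathcal H$ that vanish at zero. Write $y'\in\mathcal H$ for the derivative in $x$. Then
\begin{equation}\label{H}
y(0)^2=m\theta\|y-y^\circ\|^2,\qquad 2\langle y,y'\rangle=-y(0)^2-\theta\|y\|^2 ,
\end{equation}
where the second identity follows by integration by parts.

Define coefficients $[y]_i$ by $y(x)=\sum_{i\ge0}[y]_i\,e^{-qx}(qx)^i/i!$. Then $[y]_0=y(0)$ and $[y']_i=q([y]_{i+1}-[y]_i)$. The $j$th basis function has Laplace transform $\theta^{1/2}s^j/(s+\theta)^{j+1}$. Substituting $z=q/(s+q)$ shows that its coefficients have generating function
\[
\theta^{1/2}\frac{(1-z)^j}{(1-\alpha z)^{j+1}},\qquad\alpha=1-\frac\theta q .
\]
By \eqref{circle}, $|1-z|\le\alpha^{-1/2}|1-\alpha z|$ on the unit circle. There the generating function and its derivative are at most $Cm\alpha^{-m/2}$ in modulus. Parseval's identity and the Cauchy--Schwarz inequality give a bound of the same form for the sum of the absolute coefficients.

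Write $\|(y,v)\|^2=\|y\|^2+\|v\|^2$, and note that $\alpha^{-m/2}\le\exp[m\theta/\{2(q-\theta)\}]$. Expanding in the basis and choosing $c$ small enough, we obtain
\begin{equation}\label{coef}
\sum_i\big(|[y]_i|+|[v]_i|\big)\le\frac{\eta}{\bar\sigma}\,\|(y,v)\|\qquad\text{for all }y,v\in\mathcal H .
\end{equation}

\medskip\noindent{\it Step 2. The hidden process and the values.}
Let $\mathbb U=\{-1,1\}^{\mathbb N}$, with points $u=(u_0,u_1,\ldots)$, and let $\nu$ be the law of independent fair signs. At the points of a Poisson process of rate $q$, the state moves to $(u_1,u_2,\ldots)$. Define
\[
\chi=\Big(1+\frac\theta{2\kappa}\Big)^{-1/2},\qquad\epsilon=\frac{1-\chi}{1+\chi}.
\]
Then $\chi=(1-\epsilon)/(1+\epsilon)$, $\kappa(1-\chi)\le\theta/4$ and $\epsilon\ge\theta/\{4(2\kappa+\theta)\}$. At a visit, $R_k\in\{-1,1\}$ is drawn with mean $r(u)=\epsilon u_0$. There are no covariates.

Put $\ell_y(u)=\sum_i[y]_iu_i$. The adjoint of the generator with respect to $\nu$ is
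\[
L^*\phi(u)=q\big[\tfrac12\{\phi(1,u_0,u_1,\ldots)+\phi(-1,u_0,u_1,\ldots)\}-\phi(u)\big].
\]
It satisfies
\begin{equation}\label{adj}
L^*u_0=-qu_0,\qquad L^*\ell_y=\ell_{y'},\qquad L^*(u_0\ell_v)=qv(0)-qu_0\ell_v .
\end{equation}

In model 0, $U(0)$ has law $\nu$, and the visits are an independent Poisson process of rate $\kappa$. The value is zero. In model 1, $U(0)$ has $\nu$-density $1+\ell_{y_*}$, where $y_*(x)=\sigma\theta^{1/2}e^{-\theta x}$. Since $\|y_*\|=\sigma$, this density is positive by \eqref{coef}. The mean reward at time $t$ is $\epsilon y_*(t)$, so the value is $\epsilon\sigma\theta^{1/2}/(\theta+\beta)$. After decreasing $c$ if necessary, this is at least $c\sigma/(1+\kappa)$.

\medskip\noindent{\it Step 3. The visit intensity in model 1.}
We define $\mu_t\in(-1,1)$ and $y_t,v_t\in\mathcal H$ as functions of the record, starting from $(0,y_*,0)$. Put
\[
\Xi_t=\frac{\|(y_t,v_t)\|}{1-|\mu_t|},\qquad T^*=\inf\{t:\Xi_t\ge\bar\sigma\},\qquad
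(\tilde y,\tilde v)=\begin{cases}(\chi y^\circ,\chi v)&\text{up to }T^*,\\ (y,v)&\text{after }T^*.\end{cases}
\]
Between visits, with a dot denoting the derivative in $t$,
\begin{equation}\label{advflow}
\dot\mu=-q\mu,\qquad\dot y=y'+\kappa(y-\tilde y),\qquad\dot v=-qv+\kappa(v-\tilde v).
\end{equation}
At a visit with reward $R$,
\begin{equation}\label{advjump}
(\mu,y,v)\ \longmapsto\ \frac{(\mu+\epsilon R,\ \tilde y+\epsilon R\tilde v,\ \tilde v+\epsilon R\tilde y)}{1+\epsilon R\mu}.
\end{equation}
The new value $\mu^+$ satisfies $1\pm\mu^+=(1\pm\mu)(1\pm\epsilon R)/(1+\epsilon R\mu)$. Hence the new value of $\Xi$ satisfies
\begin{equation}\label{Xijump}
\Xi^+\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\|(\tilde y,\tilde v)\|}{1-|\mu|}=\frac{\|(\tilde y,\tilde v)\|}{\chi(1-|\mu|)} .
\end{equation}
Up to $T^*$, $\Xi$ therefore has no upward jumps, and $\Xi_t\le\bar\sigma$. Also $v_t(0)=0$ up to $T^*$, by \eqref{advflow} and \eqref{advjump}.

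Define the following functions of $u$:
\[
p^0_t=1+\mu_tu_0,\qquad p_t=p^0_t+\ell_{y_t}+u_0\ell_{v_t},\qquad\tilde p_t=p^0_t+\ell_{\tilde y_t}+u_0\ell_{\tilde v_t}.
\]
By \eqref{coef}, both $p_t$ and $\tilde p_t$ lie between $(1-\eta)p_t^0$ and $(1+\eta)p_t^0$ up to $T^*$. In model 1, let visits occur with intensity $\lambda_t\{U(t-)\}$, where
\[
\lambda_t=\kappa\,\tilde p_{t-}/p_{t-}\quad(t\le T^*),\qquad\lambda_t=\kappa\quad(t>T^*).
\]
This intensity lies in the stated range. The visits can be generated by thinning a Poisson process independent of $U$, so (A1) and (A3)--(A5) hold.

\medskip\noindent{\it Step 4. The records agree up to $T^*$.}
Consider the law under which visits occur at rate $\kappa$ and $R_k$ has conditional mean $\epsilon\mu_{T_k-}$. Let $\phi_t(u)$ be the joint density of the record on $[0,t]$ and of $U(t)$, with respect to the product of this law and $\nu$. In either model, $\phi$ is the unique locally bounded solution of the forward equation
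\begin{equation}\label{forward}
\dot\phi=L^*\phi-(\lambda_t-\kappa)\phi\ \ \text{between visits},\qquad
\phi\mapsto\phi\,\frac{\lambda_t}\kappa\,\frac{1+\epsilon Ru_0}{1+\epsilon R\mu}\ \ \text{at a visit},
\end{equation}
with the appropriate initial density. Uniqueness holds because the operators are bounded.

In model 0, $\lambda_t=\kappa$ and the solution is $p_t^0$. Its integral is one, so the reference law is $\mathbb P_0$.

In model 1, $(\lambda_t-\kappa)p_t=\kappa(\tilde p_t-p_t)$ between visits. By \eqref{adj}--\eqref{advjump}, together with $u_0^2=1$ and $v_t(0)=0$, the function $p_t$ solves \eqref{forward} up to $T^*$. The likelihood ratio of the record is therefore
\[
Z_t=\int\phi_t\dd\nu=1+v_t(0)=1\qquad(t\le T^*).
\]
The observed visit intensity is $\kappa\int\tilde p_{t-}\dd\nu=\kappa$ up to $T^*$, and it is $\kappa$ afterwards. Thus (A2) holds.

We now bound the probability of reaching $T^*$. Put $\xi=\|y-y^\circ\|^2/\|(y,v)\|^2$, with $0/0=0$. Before $T^*$, between visits, $|\mu|$ and $\|v\|$ do not increase, and \eqref{H} gives
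\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|y\|^2&=(2\kappa\chi-m\theta)\|y-y^\circ\|^2+\{2\kappa(1-\chi)-\theta\}\|y\|^2\\
&\le(1-\delta)\kappa\|y-y^\circ\|^2 .
\end{align*}
Together with \eqref{Xijump}, this shows that
\[
\frac{\mathrm d}{\mathrm dt}\Xi^2\le(1-\delta)\kappa\xi\,\Xi^2\ \ \text{between visits},\qquad(\Xi^+)^2\le(1-\xi)\Xi^2\ \ \text{at a visit}.
\]
If $\delta=1$, then $\Xi$ never increases. Hence $T^*=\infty$ and $\mathbb P_1=\mathbb P_0$.

If $\delta<1$, put $d=2/(1-\delta)>2$. Then $\Xi^d$ grows at rate at most $\kappa\xi\Xi^d$, and it falls by at least $\xi\Xi^d$ at each visit. Under $\mathbb P_0$ visits have rate $\kappa$, so $\Xi^d_{t\wedge T^*}$ is a bounded supermartingale. Consequently,
\begin{equation}\label{hit}
\mathbb P_0(T^*<\infty)\le(\sigma/\bar\sigma)^{d}.
\end{equation}

\medskip\noindent{\it Step 5. The records differ little after $T^*$.}
After $T^*$, equation \eqref{forward} has $\lambda_t=\kappa$. It is linear, preserves positivity, and is solved by $p^0_t$. By \eqref{adj}, the difference $\phi_t-p_t$ starts at zero and solves the same equation with the additional source term $qv_t(0)$. From \eqref{H},
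\[
|v_t(0)|\le(m\theta)^{1/2}(1-|\mu_t|)\,\Xi_t\le(m\theta)^{1/2}\,\Xi_t\,p_t^0 .
\]
Positivity therefore gives $|\phi_t-p_t|\le q(m\theta)^{1/2}p^0_t\int_{T^*}^t\Xi_s\dd s$. Integrating over $u$, we obtain
\[
|Z_t-1|\le(m\theta)^{1/2}\Big(\Xi_t+q\int_{T^*}^t\Xi_s\dd s\Big)\qquad(t>T^*).
\]

After $T^*$, by \eqref{H} and \eqref{advflow}, $\Xi$ decays at exponential rate at least $\theta/2$ between visits. By \eqref{Xijump}, it grows by a factor at most $1/\chi$ at a visit. Under $\mathbb P_0$, on $\{T^*<\infty\}$,
\[
E(\Xi_{T^*+x}^2\mid\mathcal O_{T^*})\le\bar\sigma^2e^{-\theta x}\exp\{\kappa x(\chi^{-2}-1)\}=\bar\sigma^2e^{-\theta x/2}.
\]
Minkowski's inequality and \eqref{hit} now yield, for every $t$,
\[
E_{\mathbb P_0}(Z_t-1)^2\le m\theta\,(1+4q/\theta)^2\,\bar\sigma^2(\sigma/\bar\sigma)^d .
\]
Thus $Z$ is an $L^2$-bounded martingale. Its limit is $\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ and satisfies the same bound. Since $m\theta\le2\kappa+\theta$, the lemma follows. \hfill$\blacksquare$

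\end{document}
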